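\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sp}{\mathbb S}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Saddlepoint and Edgeworth expansions for the\\ minimum covariance determinant estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cator and Lopuha\"a proved that the minimum covariance determinant (MCD) estimators are asymptotically normal when a certain derivative is non-singular, and verified this condition under symmetry. We replace the normal limit by an approximation of the joint density of the estimators whose relative error vanishes uniformly on a fixed neighborhood of the MCD functional, and on other large deviation regions. No symmetry is assumed. For smooth densities the relative error is $O(n^{-1})$, and one correction term reduces it to $O(n^{-2})$ up to logarithms. The approximation contains the probability that a local solution is the global one. At the MCD functional this probability converges to an explicit determinant. Consequences are a central limit theorem in total variation, the optimal rate $n^{-1/2}$, a two-term Edgeworth expansion, and a formula for the bias of the log-determinant.
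\end{abstract}

\section{Introduction}
Rousseeuw's MCD estimators~\cite{R85} are the mean and covariance matrix of the subsample of given size whose covariance matrix has the smallest determinant. They are a standard tool in robust multivariate analysis, and tests and outlier rules based on them require an approximation of their distribution.

Butler, Davies and Jhun~\cite{BDJ} obtained the normal limit of the location estimator at unimodal elliptically contoured densities. Cator and Lopuha\"a~\cite{CL12} showed that the vector $\widehat\theta_n$ of all MCD estimators satisfies
\begin{equation}\label{eq:old}
\widehat\theta_n-\theta_0=-\Lambda'(\theta_0)^{-1}\frac1n\sum_{i=1}^n\Psi(X_i,\theta_0)+o_\PP(n^{-1/2})
\end{equation}
if the MCD functional $\theta_0$ is unique and $\Lambda'(\theta_0)$ is non-singular. In~\cite{CL10}, our starting point, they computed this derivative, proved non-singularity under symmetry conditions, and deduced an explicit central limit theorem. Paindaveine and Van Bever~\cite{PVB} developed the corresponding theory for shape. All these results are of first order, and we know of no bound on the error of the normal approximation. Finite-sample corrections are obtained by simulation, both in Pison, Van Aelst and Willems~\cite{PVW} and in the recent work of Cerioli, Perrotta and Torti~\cite{CPT}.

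Here we approximate the density $p_n$ of $\widehat\theta_n$ itself. For smooth underlying densities we prove that
\begin{equation}\label{eq:new}
p_n(\theta)=s_n(\theta)\,\Pi(\theta)\Big(1+\frac{R(\theta,\delta_n)}n+O(n^{-2}\log^Cn)\Big),
\end{equation}
uniformly on sets that do not shrink with $n$. The function $s_n$ is explicit, and $\delta_n$ is the rounding error in the subsample size. The leading term remains valid if the underlying density is bounded on the MCD ellipsoid and merely continuous and positive near its boundary.

We write $p_n$ as the intensity of local solutions times the conditional probability that a local solution is global. This idea is due to Skovgaard~\cite{S90}; see also~\cite{JW,AFR}. The intensity is treated by exponential tilting, as in Field's saddlepoint approximation for M-estimators~\cite{F82}. For smooth contrasts the conditional probability is close to one near the true parameter. For the MCD it is not, because $\Psi$ is discontinuous and many subsamples compete. At the bivariate normal distribution with half of the data trimmed, the expected number of local solutions near $\theta_0$ tends to about $225$. Most of our work is to expand the conditional probability. Its limit $\Pi$ is defined through a Poisson process, and we evaluate it at $\theta_0$ by a multivariate analogue of the ballot theorem of Tak\'acs~\cite{T67}.

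Section~\ref{sec:def} fixes notation. Section~\ref{sec:dens} contains~\eqref{eq:new} and the ballot theorem. In Section~\ref{sec:edge} we give a necessary and sufficient condition for non-singularity and derive the expansions around $\theta_0$. Section~\ref{sec:ell} specializes to elliptically contoured densities. The proofs are collected in an appendix.

\section{Definition and preliminaries}\label{sec:def}
Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $f$ on $\R^k$, where $k$ is fixed. Fix $0<\gamma<1$ and integers $h=h_n$ such that $\delta_n=h_n-n\gamma$ is bounded. The choice in~\cite{CL10} is $h_n=\lceil n\gamma\rceil$. For $\theta=(m,\Sigma,r)$, with $\Sigma$ positive definite and $r>0$, put
\[
z_\theta(x)=\Sigma^{-1/2}(x-m),\qquad E_\theta=\{x:\|z_\theta(x)\|\le r\}.
\]
To a subsample $S$ of size $h$ we attach $\theta_S=(m,\Sigma,r)$, where $m$ is its mean, $\Sigma$ its covariance matrix with divisor $h$, and $r$ the smallest radius for which $E_{\theta_S}$ contains $S$. The MCD estimator $\widehat\theta_n=(\widehat\mu_n,\widehat\Sigma_n,\widehat\rho_n)$ is $\theta_S$ for the subsample that minimizes $\det\Sigma$.

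Call $S$ \emph{stable} if no other observation lies in the interior of $E_{\theta_S}$. Stable subsamples are the fixed points of the concentration step of Rousseeuw and Van Driessen~\cite{RVD}. By their Theorem~1, a minimizing subsample with positive determinant is stable. For $h\ge k+2$, ties between determinants or between distances $\|z_{\theta_S}(X_i)\|$ have probability zero, since they are described by non-trivial polynomial equations.

An MCD functional of $P$ is the mean and covariance matrix $(\mu_0,\Sigma_0)$ of a measure $\phi\,dP/\int\phi\,dP$ whose covariance determinant is minimal subject to $0\le\phi\le1$ and $\int\phi\,dP\ge\gamma$. By Theorems~3.1 and~3.2 in~\cite{CL12}, a minimizer exists, and it is the indicator of an ellipsoid $E_{\theta_0}$ of probability $\gamma$, where $\theta_0=(\mu_0,\Sigma_0,\rho)$.

Let $d=k(k+3)/2$. We identify pairs $(m,B)$, where $m\in\R^k$ and $B$ is a symmetric matrix, with vectors in $\R^d$, in such a way that $\|(m,B)\|^2=\|m\|^2+\mathrm{Tr}(B^2)$. We identify $\theta$ with $(m,(\Sigma-I)/\sqrt2,r)\in\R^{d+1}$, and densities and derivatives refer to these coordinates. Define
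\[
T(z)=\Big(z,\frac{zz'-I}{\sqrt2}\Big),\qquad
\Psi(x,\theta)=\Big(\one_{E_\theta}(x)\,T(z_\theta(x)),\ \one_{E_\theta}(x)-\gamma\Big),
\]
and $\Lambda(\theta)=\E\Psi(X_1,\theta)$. These are the functions $\Psi$ and $\Lambda$ of~\cite{CL10}, apart from the factor $\sqrt2$ and the use of $\Sigma$ in place of $\Sigma^{1/2}$. Neither change affects non-singularity. Finally, $d\omega$ is surface measure on the unit sphere $\Sp\subset\R^k$, and $|\nu|$ is the total mass of a measure $\nu$.

\section{The density of the MCD estimators}\label{sec:dens}
Let $f_\theta$ be the density of $z_\theta(X_1)$. Suppose that $\alpha=\alpha(\theta)\in\R^d$ solves
\begin{equation}\label{eq:tilt}
\int_{\|z\|\le r}T(z)e^{\alpha\cdot T(z)}f_\theta(z)\,dz=0.
\end{equation}
Define probability densities, with normalizing constants $p^\pm=p^\pm(\theta)$, by
\[
f^-_\theta(z)=\frac{e^{\alpha\cdot T(z)}f_\theta(z)}{p^-}\one_{\{\|z\|\le r\}},\qquad
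f^+_\theta(z)=\frac{f_\theta(z)}{p^+}\one_{\{\|z\|\ge r\}}.
\]
Let $P_\theta$ have density $\gamma f_\theta^-+(1-\gamma)f_\theta^+$, and let $V(\theta)=\int TT'f^-_\theta\,dz$. The boundary values give two measures on $\Sp$,
\[
\nu_\theta^-(d\omega)=r^{k-2}f_\theta^-(r\omega)\,d\omega,\qquad
\nu_\theta^+(d\omega)=\frac{1-\gamma}{\gamma}\,r^{k-2}f_\theta^+(r\omega)\,d\omega .
\]
We call $\theta$ \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $f$ is bounded on $E_\theta$, it is continuous and positive on a neighborhood of $\partial E_\theta$, and \eqref{eq:tilt} has a solution.
\item[(R2)] $(0,I)$ is the only MCD functional of $P_\theta$.
\item[(R3)] $\displaystyle\lambda(\theta):=\max_{\|v\|=1}\min_{c\in\R}\Big\{\int(v\cdot T(r\omega)-c)_+^2\,d\nu^+_\theta+\int(c-v\cdot T(r\omega))_+^2\,d\nu^-_\theta\Big\}<1$.
\end{itemize}
At $\theta_0$, conditions (R2) and (R3) are exactly the uniqueness and non-singularity needed for~\eqref{eq:old}; see Proposition~\ref{prop:K}.

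The explicit factor in~\eqref{eq:new} is
\[
s_n(\theta)=\Big(\frac n{2\pi}\Big)^{(d+1)/2}a(\theta)\,b(\theta)^{\delta_n}e^{-nJ(\theta)},
\]
where
\[
J=\gamma\log\frac\gamma{p^-}+(1-\gamma)\log\frac{1-\gamma}{p^+},\qquad
a=\frac{\gamma^{(d+1)/2}\,r\,|\nu^-_\theta|}{\sqrt{(1-\gamma)(\det\Sigma)^{k+2}\det V}},\qquad
b=\frac{(1-\gamma)p^-}{\gamma p^+}.
\]

To define $\Pi$, take $r>0$ and finite non-zero measures $\nu^\pm$ on $\Sp$, and consider a random configuration of points $(u_i,\omega_i)\in\R\times\Sp$. The \emph{inner} points are a Poisson process on $\{u<0\}$ with intensity $du\,\nu^-(d\omega)$, together with one point $(0,\omega)$, where $\omega$ has law $\nu^-/|\nu^-|$. The \emph{outer} points are a Poisson process on $\{u>0\}$ with intensity $du\,\nu^+(d\omega)$. The three parts are independent. An \emph{exchange} $\sigma$ consists of a set $\sigma^-$ of inner points and a set $\sigma^+$ of outer points, of the same finite size $|\sigma|\ge1$. Put
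\begin{equation}\label{eq:H}
U(\sigma)=\sum_{\sigma^-\cup\sigma^+}|u_i|,\qquad
\Delta(\sigma)=\sum_{\sigma^+}T(r\omega_i)-\sum_{\sigma^-}T(r\omega_i),\qquad
H=U-\tfrac12\|\Delta\|^2,
\end{equation}
and
\[
\Pi(r,\nu^-,\nu^+)=\PP\big(H(\sigma)\ge0\text{ for all }\sigma\big),\qquad \Pi(\theta)=\Pi(r,\nu^-_\theta,\nu^+_\theta).
\]

\begin{theorem}\label{th:main}
Every regular $\theta_*$ has a neighborhood $\U$ on which $\Pi$ is bounded away from zero and on which, for large $n$, $\widehat\theta_n$ has a density
\[
p_n(\theta)=s_n(\theta)\,\Pi(\theta)\,(1+R_n(\theta)).
\]
Uniformly on $\U$, and for some constant $C$:
\begin{itemize}
\item[(i)] $R_n\to0$;
\item[(ii)] if $f$ is Lipschitz near $\partial E_{\theta_*}$, then $R_n=O(n^{-1}\log^Cn)$;
\item[(iii)] if $f$ is $C^4$ near $\partial E_{\theta_*}$, then $R_n(\theta)=n^{-1}R(\theta,\delta_n)+O(n^{-2}\log^Cn)$, where $R$ is a polynomial in $\delta_n$ whose coefficients are bounded continuous functions of $\theta$.
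\end{itemize}
\end{theorem}
The theorem does not require $\theta_*$ to be close to an MCD functional of $P$, nor that this functional be unique. A condition such as (R2) cannot be avoided: if (R1) holds and $(0,I)$ is not an MCD functional of $P_\theta$, the proof shows that $p_n(\theta)/s_n(\theta)$ is exponentially small.

When the two intensities agree, $\Pi$ has a closed form. Define
\[
K(r,\nu)=\int(T(r\omega)-\bar T)(T(r\omega)-\bar T)'\,\nu(d\omega),\qquad
\bar T=\frac1{|\nu|}\int T(r\omega)\,\nu(d\omega).
\]
\begin{theorem}\label{th:ballot}
If all eigenvalues of $K(r,\nu)$ are less than one, then $\Pi(r,\nu,\nu)=\det(I-K(r,\nu))$.
\end{theorem}

\section{Expansions at the MCD functional}\label{sec:edge}
In this section we assume:
\begin{itemize}
\item[(B)] The MCD functional of $P$ is unique, and $f$ is bounded on $E_{\theta_0}$ and continuous and positive on a neighborhood of $\partial E_{\theta_0}$.
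\end{itemize}
Apart from boundedness, these are the standing assumptions of~\cite{CL10}. By affine equivariance we take $\theta_0=(0,I,\rho)$. Then $\alpha(\theta_0)=0$ and $P_{\theta_0}=P$, and both measures $\nu^\pm_{\theta_0}$ equal
\[
\nu(d\omega)=\gamma^{-1}\rho^{k-2}f(\rho\omega)\,d\omega .
\]
We write $K$, $\bar T$ and $V$ for the values at $\theta_0$, and $D=\Lambda'(\theta_0)$.

\begin{prop}\label{prop:K}
Under (B), the eigenvalues of $K$ lie in $[0,1]$ and
\[
|\det D|=\gamma^{d+1}\rho\,|\nu|\det(I-K).
\]
Hence $D$ is non-singular if and only if $\|K\|<1$, and this holds if and only if $\theta_0$ is regular.
\end{prop}
Under the half-space symmetry of Theorem~3.2 in~\cite{CL10}, $K$ is block diagonal, and the three conditions of that theorem say that $1$ is not an eigenvalue of any block.

Let $\Omega=\mathrm{diag}(\gamma V,\gamma(1-\gamma))$, which is the covariance matrix of $\Psi(X_1,\theta_0)$. Let $\varphi$ be the centered normal density with covariance matrix $D^{-1}\Omega(D^{-1})'$, and let $\mathcal L_n$ be the law of $\sqrt n(\widehat\theta_n-\theta_0)$. Write $\bar\nu_\theta=(\nu^-_\theta+\nu^+_\theta)/2$, and let $J_j$ be the term of degree $j$ in the Taylor expansion of $J$ at $\theta_0$. Suprema below are over all Borel sets in $\R^{d+1}$.

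\begin{theorem}\label{th:edge}
Suppose that (B) holds and that $D$ is non-singular.
\begin{itemize}
\item[(i)] $\sup_A|\mathcal L_n(A)-\int_A\varphi|\to0$.
\item[(ii)] If $f$ is Lipschitz near $\partial E_{\theta_0}$, this supremum is $O(n^{-1/2})$.
\item[(iii)] If $f$ is $C^4$ near $\partial E_{\theta_0}$, then
\[
\sup_A\Big|\mathcal L_n(A)-\int_A\varphi(t)\Big(1+\frac{Q_1(t,\delta_n)}{\sqrt n}+\frac{Q_2(t,\delta_n)}n\Big)dt\Big|=O(n^{-3/2}\log^Cn).
\]
Here $Q_1$ and $Q_2$ are polynomials, $Q_2$ is even in $t$, and
\[
Q_1(t,\delta)=-J_3(t)+t\cdot\nabla_\theta\log\big[a\,b^\delta\det(I-K(r,\bar\nu_\theta))\big]_{\theta=\theta_0}
-\frac{\zeta}{2\gamma\rho}\,\frac{\partial J_2(t)}{\partial t_{d+1}},
\]
with the constant $\zeta$ of Lemma~\ref{lem:Pi}. The term containing $\zeta$ does not contribute to the marginal law of $(\widehat\mu_n,\widehat\Sigma_n)$.
\end{itemize}
\end{theorem}
Thus the first correction for location and covariance is explicit. The coefficients of $R$ and $Q_2$ involve expectations over the Poisson configuration, for which we have no closed form.

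\begin{corollary}\label{cor:rate}
Under the conditions of Theorem~\ref{th:edge}(iii), the total variation distance between the law of $\sqrt n(\widehat\mu_n,\widehat\Sigma_n-I)$ and its normal limit is never $o(n^{-1/2})$. On the other hand, $\mathcal L_n(A)-\int_A\varphi=O(n^{-1})$ uniformly over sets with $A=-A$. If $f$ is even, the law of $\sqrt n\,\widehat\mu_n$ is within $O(n^{-1})$ of its limit in total variation.
\end{corollary}

\begin{corollary}\label{cor:bias}
Suppose that (B) holds and that $D$ is non-singular, and let $\U$ be a sufficiently small neighborhood of $\theta_0$. The expected number of stable subsamples with $\theta_S\in\U$ tends to $1/\det(I-K)$. Moreover, $\PP(\widehat\theta_n\notin\U)$ is exponentially small and
\[
\E\big[\one_{\{\widehat\theta_n\in\U\}}\log\det\widehat\Sigma_n\big]
=\frac1{n\gamma}\Big(\delta_n(\rho^2-k)+\frac{1-\gamma}{|\nu|}-\Xi\Big)+o(n^{-1}),
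\]
where $\Xi=\mathrm{Tr}\big[(I-K)^{-1}(V+(1-\gamma)\bar T\bar T')\big]$.
\end{corollary}

\section{Elliptically contoured densities}\label{sec:ell}
Let $f$ be elliptically contoured, with a bounded, continuous and strictly decreasing generator. The MCD functional is then unique (Theorem~1 in~\cite{BDJ}) and $D$ is non-singular (Proposition~4.1 in~\cite{CL10}). So Section~\ref{sec:edge} applies, and it applies in full to the normal and all Student distributions.

In standardized coordinates $\nu$ is uniform. Let $m_4=\E(\|X_1\|^4\mid\|X_1\|\le\rho)$. The second and fourth moments of the uniform law on $\Sp$ show that $K$ and $V$ act as scalars on each of three subspaces:
\[
\begin{array}{c|ccc}
&\text{vectors}&\text{traceless matrices}&\text{multiples of }I\\ \hline
K&\kappa_1=|\nu|\rho^2/k&\kappa_2=|\nu|\rho^4/(k(k+2))&0\\
V&1&m_4/(k(k+2))&(m_4-k^2)/(2k)
\end{array}
\]
The vector $\bar T$ lies in the third subspace and $\|\bar T\|^2=(\rho^2-k)^2/(2k)$. Therefore
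\begin{align*}
\Pi(\theta_0)&=(1-\kappa_1)^k(1-\kappa_2)^{(k-1)(k+2)/2},\\
\Xi&=\frac k{1-\kappa_1}+\frac{(k-1)m_4}{2k(1-\kappa_2)}+\frac{m_4-k^2+(1-\gamma)(\rho^2-k)^2}{2k}.
\end{align*}
With Corollary~\ref{cor:bias}, this gives on the logarithmic scale the leading term of the determinant bias that is simulated in~\cite{PVW,CPT}.

For the normal distribution, let $\chi_j$ be the chi-squared distribution function with $j$ degrees of freedom, and let $\chi_k(q)=\gamma$. Then $\rho^2=q\gamma/\chi_{k+2}(q)$ and $|\nu|\rho^2=2q\chi_k'(q)/\gamma$, so that
\[
1-\kappa_1=\chi_{k+2}(q)/\chi_k(q),\qquad 1-\kappa_2=\chi_{k+4}(q)/\chi_{k+2}(q).
\]
For $k=2$ and $\gamma=1/2$ we find $1/\Pi(\theta_0)\approx225$.

\section{Appendix}
\subsection{Proofs for Section~\ref{sec:dens}}
Constants $C,c>0$ may change from line to line. They do not depend on $n$, on $\theta\in\U$, or on the truncation level $L$ introduced below. They depend on $\delta_n$ only through a bound for $|\delta_n|$, which we take to be at least one. We take $n$ large and shrink $\U$ when needed.

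In polar coordinates around the center of $E_{\theta_*}$, the boundary of $E_\theta$ has a radial function that is smooth in $\theta$. Hence integrals over $E_\theta$ of $f$ times a smooth function of $(x,\theta,\alpha)$ are of class $C^1$, $C^{1,1}$ and $C^5$ in cases (i), (ii) and (iii), respectively. Since $V(\theta_*)$ is positive definite, the implicit function theorem shows that $\alpha$ exists on $\U$, and that $\alpha$, $p^\pm$, $V$ and $J$ have the same smoothness.

If $T$ has mean $\tau=(m,B)$ under some distribution, then half the log-determinant of the covariance matrix of that distribution is
\begin{equation}\label{eq:F}
F(\tau)=\tfrac12\log\det(I+\sqrt2B-mm')=\iota\cdot\tau-\tfrac12\|\tau\|^2+F_3(\tau)+O(\|\tau\|^4),
\end{equation}
where $\iota=(0,I/\sqrt2)$ and $F_3$ is a cubic form. Note that $\iota\cdot T(z)=(\|z\|^2-k)/2$.

\begin{lemma}\label{lem:llt}
Let $Y_1,Y_2,\dots$ be i.i.d.\ in $\R^k$, with a density bounded by $M$ and $\|Y_1\|\le M$. Let $T(Y_1)$ have mean $\xi$ and covariance matrix $W$. For large $j$, the sum $\sum_{i\le j}T(Y_i)$ has a continuous density $g_j\le Cj^{-d/2}$, and for all $y$,
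\[
g_j(j\xi+y)=\frac{1+q(y)/j+O((1+\|y\|^4)/j^2)}{(2\pi j)^{d/2}(\det W)^{1/2}}.
\]
Here $q$ is a quadratic polynomial whose coefficients are smooth functions of the moments of $T(Y_1)$ up to order four. The constants depend only on $M$ and $k$.
\end{lemma}
\begin{proof}
The density of $Y_1$ is at most a constant times the standard normal density. For $k+2$ normal vectors the sum has a bounded density, because the Wishart density with $k+1$ degrees of freedom is bounded. Thus $g_{k+2}$ is uniformly bounded, with uniformly bounded support. It follows that $W\ge cI$, and that the characteristic function $\hat g$ of $T(Y_1)$ satisfies $\int|\hat g|^{2k+4}\le C$. It also follows that $\sup_{\|s\|\ge\eps}|\hat g(s)|\le1-c(\eps)$, since the part of a fixed ball on which $\cos(s\cdot y-s_0)$ is close to one has small volume, uniformly in $\|s\|\ge\eps$ and $s_0\in\R$.

With these bounds, the Fourier inversion proof of the local Edgeworth expansion (Theorem~19.2 in~\cite{BR}) has uniform constants. It gives, uniformly in $x$,
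\[
j^{d/2}g_j(j\xi+\sqrt j\,x)=\varphi_W(x)\Big(1+\sum_{l=1}^3j^{-l/2}q_l(x)\Big)+O(j^{-2}),
\]
where $\varphi_W$ is the $N(0,W)$ density and the Edgeworth polynomial $q_l$ has the parity of $l$. Put $x=y/\sqrt j$ and apply Taylor's formula to $\varphi_W$ and $\varphi_Wq_l$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $Q$ have a density, and let $Q_n\to Q$ weakly, possibly along a subsequence, where $Q_n$ is the empirical measure of $n$ deterministic points. The means and covariance matrices $(m_n,C_n)$ of minimizing subsamples $S_n$ are bounded, and each limit point is an MCD functional of $Q$.
\end{lemma}
\begin{proof}
This is a deterministic form of the consistency theorem in~\cite{CL12}. Take an MCD ellipsoid of $Q$ and the $h$ points closest to its center in its metric. As $\gamma<1$, they stay in a bounded set, and they differ from the points in the ellipsoid by $o(n)$ points. So $\limsup\det C_n$ is at most the minimal determinant for $Q$.

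The smallest eigenvalue of $C_n$ stays away from zero. Otherwise, by Chebyshev's inequality, half of $S_n$ would lie in slabs of vanishing width, and by tightness $Q$ would charge a hyperplane. Hence $C_n$ is bounded, and so is $m_n$, again by Chebyshev's inequality and tightness. By stability and $\gamma<1$, the $S_n$ stay in a bounded set. Along a subsequence, the restriction of $Q_n$ to $S_n$ therefore converges with its moments to $\phi\,dQ$, where $0\le\phi\le1$ and $\int\phi\,dQ=\gamma$. This $\phi$ is minimizing.
\end{proof}

Let $\Q^0$ be the law of independent $Z_1,\dots,Z_n$, where $Z_1/r$ has law $\nu_\theta^-/|\nu_\theta^-|$, the vectors $Z_2,\dots,Z_h$ have density $f^-_\theta$, and the others have density $f^+_\theta$. Let $\Q$ be this law conditioned on $\sum_{i\le h}T(Z_i)=0$. The conditioning is defined by the coarea formula, as $\sum T(z_i)$ is a submersion wherever the $z_i$ affinely span $\R^k$. Let $\Pi_n(\theta)$ be the $\Q$-probability that $\{Z_1,\dots,Z_h\}$ is a minimizing subsample. From now on $g_j$ refers to $f_\theta^-$, and
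\[
\bar g=\frac1{|\nu_\theta^-|}\int g_{h-1}(-T(r\omega))\,\nu_\theta^-(d\omega).
\]

\begin{lemma}\label{lem:exact}
On $\U$, the points $\theta_S$ with $S$ stable have intensity
\begin{equation}\label{eq:int}
i_n(\theta)=\binom nh h^{d+1}(\det\Sigma)^{-(k+2)/2}(p^-)^h(p^+)^{n-h}\,r\,|\nu_\theta^-|\,\bar g,
\end{equation}
and $\widehat\theta_n$ has density $p_n=i_n\Pi_n$.
\end{lemma}
\begin{proof}
There are $h\binom nh$ choices for the subsample and its farthest point. Take these to be $\{x_1,\dots,x_h\}$ and $x_1$. Disintegrate Lebesgue measure according to $\tau=h^{-1}\sum_{i\le h}T(x_i)$. In Dirac notation, this inserts the factor $\delta(\sum_{i\le h}(T(x_i)-\tau))\,h^d\,d\tau$. The map from $\tau$ to $(m,(\Sigma-I)/\sqrt2)$ has Jacobian one.

For fixed $\tau$ substitute $x_i=m+\Sigma^{1/2}z_i$ for all $i\le n$. Then $T(x_i)-\tau$ is a linear function of $T(z_i)$. This linear map is block triangular, with diagonal blocks $z\mapsto\Sigma^{1/2}z$ and $B\mapsto\Sigma^{1/2}B\Sigma^{1/2}$, so its determinant is $(\det\Sigma)^{(k+2)/2}$. Write $z_1=r\omega$, so that $dz_1=r^{k-1}dr\,d\omega$. Stability means that $\|z_i\|\le r$ for $i\le h$ and $\|z_i\|\ge r$ for $i>h$. On this set, since $\sum_{i\le h}T(z_i)=0$,
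\[
\prod_{i\le n}f_\theta(z_i)=(p^-)^h(p^+)^{n-h}\prod_{i\le h}f_\theta^-(z_i)\prod_{i>h}f_\theta^+(z_i).
\]
The resulting measure is $i_n(\theta)\,d\theta\,\Q(dz)$. Almost surely exactly one stable subsample is minimizing, and being minimizing is affine invariant. This gives $p_n=i_n\Pi_n$.
\end{proof}

Split the $Z_i$ into two groups, with $i\le h/2$ and $i>h/2$. Each group omits $j\ge h/3$ of the vectors $Z_2,\dots,Z_h$. Its law under $\Q$ therefore has density at most $\sup g_j/\bar g\le C$ with respect to its law under $\Q^0$. If a sum $\sum_i\phi_i(Z_i)$ deviates by $x$ from its $\Q^0$-mean, then one of the two group sums deviates by $x/2$. Consequently,
\begin{equation}\label{eq:transfer}
\text{the Hoeffding and Bernstein bounds for }\Q^0\text{ hold under }\Q\text{, with other constants.}
\end{equation}
Since weak neighborhoods are determined by finitely many bounded functions, the empirical measure of the $Z_i$ lies in any given weak neighborhood of $P_\theta$, except with exponentially small $\Q$-probability. With Lemma~\ref{lem:cont}, this proves the remark after Theorem~\ref{th:main}.

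Represent $Z_i$ by $u_i=h(\|Z_i\|^2-r^2)/2$ and $\omega_i=Z_i/\|Z_i\|$, and call it inner if $i\le h$ and outer otherwise. Then \eqref{eq:H} makes sense under $\Q$. For an exchange put
\[
\Delta_n=\sum_{\sigma^+}T(Z_i)-\sum_{\sigma^-}T(Z_i),\qquad H_n=h^2F(\Delta_n/h).
\]
The exchange lowers the determinant if and only if $H_n<0$. We have
\begin{equation}\label{eq:Dn}
h\,\iota\cdot\Delta_n=U,\qquad \|\Delta_n-\Delta\|\le CU/h.
\end{equation}

Let $\eps_n=n^{-1}+w(n^{-1})$, where $w$ is the modulus of continuity of $f$ on a closed shell around $\partial E_{\theta_*}$. Let $L\ge2$ be an integer. In statements involving $n$ we assume $L\le\log^2(1/\eps_n)$. We write $O_L(x)$ for a quantity bounded by $CL^Cx$. The \emph{window} is the set $\{|u|\le L^2\}$. Let $A_L$ be the event that the window contains at most $L^3$ points and that $H_n\ge0$ for all exchanges within it. This event is also defined for the Poisson configuration, by setting $Z_i=(r^2+2u_i/h)^{1/2}\omega_i$.

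In the Poisson configuration let $G$ be the smallest positive $u_i$. Shifting all outer points by $-G$ gives the \emph{closed} configuration $\mathcal X$, which has an inner and an outer point at $u=0$. Let $\sigma_0$ be the exchange of these two points. The variable $G$ is exponential with rate $|\nu^+|$ and independent of $\mathcal X$. With $U^\circ$ the value of $U$ in $\mathcal X$, put
\[
G_\sigma=\frac{\frac12\|\Delta(\sigma)\|^2-U^\circ(\sigma)}{|\sigma|},\qquad G^*=\sup_\sigma G_\sigma\ge G_{\sigma_0}\ge0 .
\]
Then
\begin{equation}\label{eq:gap}
H(\sigma)=|\sigma|(G-G_\sigma),\qquad \Pi=\PP(G\ge G^*)=\E e^{-|\nu^+|G^*}.
\end{equation}
Let $G_L^*$ be the maximum of $G_\sigma$ over exchanges within the window of $\mathcal X$, and let $\sigma^*$ attain it. Let $\mathcal N_L$ be the event that $\mathcal X$ has at most $L^3$ points in the window. Let $\mathcal G_L\subset\mathcal N_L$ be the event that, in addition, $G_\sigma\ge0$ implies $\|\Delta(\sigma)\|\le L$. On $\mathcal G_L$ such exchanges have $U^\circ\le L^2/2$, so $G^*=G^*_L\le L^2/2$.

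\begin{lemma}\label{lem:loc}
Uniformly on $\U$, we have $\PP(\mathcal G_L^c)\le Ce^{-cL}$ and $\Pi_n=\Q(A_L)+O(e^{-cL})$.
\end{lemma}
\begin{proof}
The expected number of points in the window is $O(L^2)$. By Bernstein's inequality and~\eqref{eq:transfer}, the number exceeds $L^3$ with probability $O(e^{-cL})$ in both models.

Choose $\beta>0$ with $\lambda(\theta_*)<1-5\beta$. Call an exchange \emph{cheap} if $2U\le(1+\beta)\|\Delta\|^2$, where $U$ means $U^\circ$ in $\mathcal X$. Choose a finite set of unit vectors $v$ such that every $y\in\R^d$ satisfies $v\cdot y\ge(1-\beta)\|y\|$ for one of them. Let $c_v$ attain the minimum in (R3) at $\theta_*$, put $\phi_v(\omega)=v\cdot T(r\omega)-c_v$, and define
\[
W(j,v)=\sum_{\rm outer}(\phi_v(\omega_i)-|u_i|/j)_++\sum_{\rm inner}(-\phi_v(\omega_i)-|u_i|/j)_+ .
\]
Since $\sigma^-$ and $\sigma^+$ have equal size, $v\cdot\Delta-U/j\le W(j,v)$ for every exchange. A cheap exchange with $\lceil\|\Delta\|\rceil=j\ge1$ therefore forces, for some $v$,
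\begin{equation}\label{eq:W}
W(j,v)\ge\tfrac12(1-3\beta)(j-1).
\end{equation}
The summands of $W(j,v)$ are non-negative and bounded. In $\mathcal X$ the mean of the sum is at most $\frac12(1-4\beta)j+C$, by (R3) and continuity in $\theta$. The same bound holds under $\Q^0$ for $j\le3\kappa h$, if $\kappa>0$ is small, because only points within $C\kappa$ of the sphere contribute. By Bernstein's inequality and~\eqref{eq:transfer}, the event~\eqref{eq:W} has probability at most $Ce^{-cj}$. Summing over $j>L$ and $v$ proves the first claim. It also shows that, outside $\Q$-probability $O(e^{-cL})$, no cheap exchange has $L<\|\Delta\|\le2\kappa h$.

Suppose that $H_n<0$ and $\|\Delta_n\|\le\kappa h$. By \eqref{eq:F} and \eqref{eq:Dn}, $2U\le(1+C\kappa)\|\Delta_n\|^2$, and hence $\|\Delta_n-\Delta\|\le C\kappa\|\Delta_n\|$. For small $\kappa$ the exchange is thus cheap, with $\|\Delta\|\le2\kappa h$. Outside the exceptional event it has $\|\Delta\|\le L$ and $U\le L^2$, so it lies in the window.

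Now fix $\kappa$. By (R2) and Lemma~\ref{lem:cont}, there is a weak neighborhood of $P_{\theta_*}$ such that, when it contains the empirical measure and $n$ is large, any exchange leading to a minimizing subsample has $\|\Delta_n\|\le\kappa h$. Since $P_\theta\to P_{\theta_*}$ as $\theta\to\theta_*$, \eqref{eq:transfer} shows that this holds with $\Q$-probability $1-O(e^{-cn})$, uniformly on a small $\U$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:window}
On window configurations with at most $L^3$ points, the density of $\Q$ with respect to the law of the Poisson configuration is $1+O_L(\eps_n)$. In case (iii) it is $1+\xi_L/n+O_L(n^{-2})$. Here $\xi_L$ is a function of the configuration, $\theta$ and $\delta_n$ that is affine in $\delta_n$. Both $\xi_L$ and its Lipschitz constant in $\theta$ are $O_L(1)$.
\end{lemma}
\begin{proof}
Let the window contain $Z_1$, $N^-$ further inner points and $N^+$ outer points. Let $w^\pm(v,\omega)$ be the density $f^\pm_\theta$ expressed in the coordinates $v=(\|z\|^2-r^2)/2$ and $\omega$, and let $q^\pm$ be the mass it gives to the window. Let $\tilde g_j$ be the analogue of $g_j$ for $f_\theta^-$ conditioned to avoid the window. With $(j)_N$ a falling factorial, the required density is the product of
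\begin{gather*}
\frac{(h-1)_{N^-}}{h^{N^-}}\cdot\frac{(n-h)_{N^+}}{(h(1-\gamma)/\gamma)^{N^+}},\qquad
\prod_i\frac{w^\pm(u_i/h,\omega_i)}{w^\pm(0,\omega_i)},\\
(1-q^-)^{h-1-N^-}(1-q^+)^{n-h-N^+}e^{L^2(|\nu_\theta^-|+|\nu_\theta^+|)},\qquad
\frac1{\bar g}\,\tilde g_{h-1-N^-}\Big(-\sum_{\rm inner}T(Z_i)\Big),
\end{gather*}
where the product and the sum run over points in the window.

We have $n-h=h(1-\gamma)/\gamma-\delta_n/\gamma$, and each ratio of the $w^\pm$ is $1+O_L(\eps_n)$. Also $hq^-=L^2|\nu_\theta^-|+O_L(\eps_n)$ and $(n-h)q^+=L^2|\nu_\theta^+|+O_L(\eps_n)$. So the first three factors are $1+O_L(\eps_n)$. Removing the window changes each moment of $T$ by $O_L(1/n)$, and $T$ has mean zero under $f^-_\theta$. Hence $\tilde g$ is evaluated within $O_L(1)$ of its mean, and Lemma~\ref{lem:llt} shows that the last factor is $1+O_L(1/n)$.

In case (iii) use $w^\pm(u/h,\omega)=w^\pm(0,\omega)+h^{-1}u\,\partial_vw^\pm(0,\omega)+O_L(h^{-2})$. Integrating over the window expands $hq^\pm$ and the conditioned moments to first order in $1/h$, with remainder $O_L(h^{-2})$. Together with Lemma~\ref{lem:llt}, this expands all four factors to that order. The coefficients and their derivatives in $\theta$ are $O_L(1)$. The quantity $\delta_n$ enters them only through $n-h$, and it does so linearly. Finally, $1/h=1/(n\gamma)+O(n^{-2})$.
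\end{proof}

The next lemma adapts the isolation argument of Mulmuley, Vazirani and Vazirani~\cite{MVV}.
\begin{lemma}\label{lem:iso}
The probability that $\mathcal N_L$ holds and that some $\sigma\ne\sigma^*$ in the window of $\mathcal X$ has $G_\sigma\ge G_L^*-x$ is $O_L(x)$.
\end{lemma}
\begin{proof}
Condition on the numbers of inner and outer points in the window, $N\le L^3$ in total, and on their directions. Apart from the two points at zero, the $|u_i|$ are independent and uniform on $[0,L^2]$. Call these points free. In a free variable $|u_i|$, the function $G_\sigma$ is affine, with slope $-1/|\sigma|$ if $\sigma$ uses the point and slope $0$ otherwise.

Two distinct exchanges have different slopes in some free variable. Indeed, if they use the same free points, then one is the other enlarged by $\sigma_0$, so they have different sizes and share a free point.

Fix $i$ and all other variables. For each slope keep only the highest line. There are at most $N+1$ such lines, with slopes at least $N^{-2}$ apart. Two of them are within $x$ of each other only for $|u_i|$ in a set of measure $CN^4x$. If the best and second best exchanges have different slopes in $|u_i|$, both are among these lines. Sum over $i$.
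\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Stirling's formula and Lemma~\ref{lem:llt}, applied to~\eqref{eq:int}, give
\begin{equation}\label{eq:is}
i_n(\theta)=s_n(\theta)\big(1+n^{-1}R_0(\theta,\delta_n)+O(n^{-2})\big),
\end{equation}
where $R_0$ is polynomial in $\delta_n$ and Lipschitz in $\theta$. By \eqref{eq:gap} and Lemma~\ref{lem:loc} with a large fixed $L$, $\Pi$ is bounded away from zero. It remains to expand $\Pi_n$.

For exchanges within a window with at most $L^3$ points, \eqref{eq:F} and \eqref{eq:Dn} give
\begin{equation}\label{eq:Hn}
H_n=H+H^{(1)}/h+O_L(n^{-2}),\qquad H^{(1)}=F_3(\Delta)-\Delta\cdot\sum_{\sigma^-\cup\sigma^+}\frac{|u_i|}r\,\partial_rT(r\omega_i).
\end{equation}
Let $Y$ be the value of $H^{(1)}(\sigma^*)/(\gamma|\sigma^*|)$ when $G$ is set equal to $G^*_L$. It is a function of $\mathcal X$ and $r$. Choose a deterministic $x=O_L(1/n)$ that bounds $|H_n-H|$ and $|Y|/n$ on $\mathcal N_L$.

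Work in the Poisson model, on $\mathcal G_L$. If $G>G^*+x$, then $A_L$ holds by~\eqref{eq:gap}. If $G\le G^*+x$, then $U(\sigma^*)\le L^2/2+L^3x\le L^2$, so $\sigma^*$ lies in the window of the original configuration. In particular, $A_L$ fails if $G<G^*-x$. Since $G$ has a bounded density and is independent of $\mathcal X$,
\begin{equation}\label{eq:sym}
\PP\big(A_L\,\triangle\,\{G\ge G^*\}\big)=O_L(1/n)+O(e^{-cL}).
\end{equation}
Lemmas~\ref{lem:loc} and~\ref{lem:window} now give $\Pi_n=\Pi+O_L(\eps_n)+O(e^{-cL})$. Taking $L=\lfloor\log^2(1/\eps_n)\rfloor$ proves (i) and (ii).

For (iii), suppose also that all other exchanges in the window of $\mathcal X$ have $G_\sigma<G^*-2x$. When $|G-G^*|\le x$, the event $A_L$ is then decided by the sign of
\[
H_n(\sigma^*)=|\sigma^*|\big(G-G^*+Y/n+O_L(n^{-2})\big).
\]
The threshold $G^*-Y/n$ is non-negative. For $\sigma^*\ne\sigma_0$ this follows from $G^*>2x$. For $\sigma^*=\sigma_0$ we have $G^*=\frac12\|\Delta\|^2\le C$, so \eqref{eq:Hn} gives $|Y|\le CG^*$. Hence
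\[
\PP(A_L\mid\mathcal X)=e^{-|\nu_\theta^+|G^*}\big(1+|\nu_\theta^+|Y/n\big)+O_L(n^{-2}).
\]
The rest of $\mathcal G_L$ has probability $O_L(1/n)$ by Lemma~\ref{lem:iso}, and there the same formula holds with error $O_L(1/n)$. Combining this with \eqref{eq:sym} and Lemmas~\ref{lem:loc} and~\ref{lem:window}, we obtain
\begin{equation}\label{eq:cL}
\Pi_n(\theta)=\Pi(\theta)+n^{-1}c_L(\theta,\delta_n)+O_L(n^{-2})+O(e^{-cL}),
\end{equation}
where
\[
c_L(\theta,\delta)=\E\Big[\one_{\mathcal N_L}\big(\xi_L\one_{\{G\ge G_L^*\}}+|\nu_\theta^+|Ye^{-|\nu_\theta^+|G_L^*}\big)\Big].
\]

The integrand is $O_L(1)$ and depends only on $G$ and the window of $\mathcal X$. Move $\theta$ by a distance $y$. The joint law of these two objects changes by $O_L(y)$ in total variation. For a fixed configuration, $\xi_L$ and all $G_\sigma$ change by $O_L(y)$, and so does $Y$ unless $\sigma^*$ changes. The probability that $\sigma^*$ or $\one_{\{G\ge G_L^*\}}$ changes is $O_L(y)$, by Lemma~\ref{lem:iso} and the bounded density of $G$. Thus $c_L$ has Lipschitz constant $O_L(1)$ in $\theta$.

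To remove the truncation, compare \eqref{eq:cL} at levels $L$ and $L+1$ for $n=\lceil e^{cL/2}\rceil$, which is admissible for large $L$. This gives $|c_{L+1}-c_L|=O_L(e^{-cL/2})$ at $\delta=\delta_n$. Since $c_L$ is affine in $\delta$, and two consecutive values of $h$ may be used, the bound holds for both coefficients. So $c_L$ converges uniformly and exponentially fast to a bounded limit $c_\infty$. Taking $L=\lfloor\log^2(1/y)\rfloor$ shows that $c_\infty$ has modulus of continuity $O(y\log^C(1/y))$. Taking $L=\lfloor\log^2(1/\eps_n)\rfloor$ in~\eqref{eq:cL} proves (iii), with $R=R_0+c_\infty/\Pi$. The same truncation argument gives this modulus of continuity for $\Pi$, and hence for $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ballot}]
Let $(u_i,\omega_i)$ be a Poisson process on $\R\times\Sp$ with intensity $du\,\nu(d\omega)$. Put $t_i=T(r\omega_i)-\bar T$ and $K=K(r,\nu)$. A \emph{state} is a set $S$ of points that differs from $S_0=\{i:u_i\le0\}$ in finitely many points. Define
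\[
\big(N(S),M(S),U(S)\big)=\sum_i\big(\one_S(i)-\one_{S_0}(i)\big)(1,t_i,u_i),
\]
and let $S_{y,c}=\{i:u_i\le y\cdot t_i+c\}$ for $(y,c)\in\R^d\times\R$. By the strong law, the measures $\ell^{-1}\sum_i\delta_{(u_i/\ell,\omega_i)}$ converge vaguely to $du\,\nu(d\omega)$ as $\ell\to\infty$, almost surely. Apply this along sequences for which $(y,c)/\ell$ converges, where $\ell=\max(\|y\|,|c|)$. As $\ell\to\infty$ we get
\begin{equation}\label{eq:lln}
N(S_{y,c})=|\nu|c+o(\ell),\quad M(S_{y,c})=Ky+o(\ell),\quad U(S_{y,0})=\tfrac12y'Ky+o(\ell^2).
\end{equation}

For $(\xi,j)\in\R^d\times\mathbb Z$, consider the problem
\begin{equation}\label{eq:prob}
\text{minimize }\ U(S)-\tfrac12\|\xi+M(S)\|^2\ \text{ over states with }N(S)=j.
\end{equation}
The state $S_{y,0}$ maximizes $y\cdot M(S)-U(S)$ over all states. Taking $y=M(S)$, \eqref{eq:lln} shows that $U(S)\ge(1-\frac12\|K\|-o(1))\|M(S)\|^2$ as $\|M(S)\|\to\infty$. Since $\|K\|<1$, both $M$ and $U$ are bounded on sublevel sets of the objective. These sets are therefore finite, and a minimizer exists. Almost surely, distinct states have distinct values of $U$, so the minimizer is unique for almost every $\xi$.

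Given $S$, put $y=\xi+M(S)$ and $c_i(y)=u_i-y\cdot t_i$. Replacing $\sigma^-\subset S$ by a set $\sigma^+$ of equal size outside $S$ changes the objective by
\begin{equation}\label{eq:change}
\sum_{\sigma^+}c_i(y)-\sum_{\sigma^-}c_i(y)-\tfrac12\|\Delta(\sigma)\|^2.
\end{equation}
Exchanges of single points show that a minimizer equals $S_{y,c_i(y)}$ for some point $i$. Call a pair $(y,i)$ \emph{good} if \eqref{eq:change} is non-negative for all exchanges from $S=S_{y,c_i(y)}$. This says precisely that $S$ solves~\eqref{eq:prob} for
\[
(\xi,j)=\big(y-M(S),N(S)\big).
\]
For almost every $y$ the $c_i(y)$ are distinct. So, up to null sets, $(y,i)\mapsto(\xi,j)$ is a bijection from the good pairs onto $\R^d\times\mathbb Z$. It consists of countably many translations, one for each $(i,S)$, and hence it preserves the product of Lebesgue and counting measure.

By~\eqref{eq:lln}, $(\xi,j)=((I-K)y,|\nu|c_i(y))+o(\|y\|+|c_i(y)|)$. Let $C_\ell=\{\|y\|\le\ell,\ |c|\le\ell\}$, and let $m_\ell$ be the measure of the good pairs with $(y,c_i(y))\in C_\ell$. For any $\eps>0$ and large $\ell$, the image of these pairs lies between the two sets
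\[
\big\{(\xi,j):\|(I-K)^{-1}\xi\|\le(1\mp\eps)\ell,\ |j|\le(1\mp\eps)|\nu|\ell\big\}.
\]
Therefore $m_\ell/\mathrm{vol}(C_\ell)\to|\nu|\det(I-K)$ almost surely.

For fixed $y$, the points $(c_i(y),\omega_i)$ again form a Poisson process with intensity $du\,\nu(d\omega)$. Seen from one of its points, this process is the configuration of Section~\ref{sec:dens}, by the Slivnyak--Mecke formula. Hence $\E m_\ell/\mathrm{vol}(C_\ell)=|\nu|\,\Pi(r,\nu,\nu)$. Finally, $m_\ell/\mathrm{vol}(C_\ell)$ is at most an average over $y$ of Poisson$(2\ell|\nu|)$ variables divided by $2\ell$. It is thus bounded in $L^2$, and its expectation converges to its almost sure limit.
\end{proof}

\subsection{Proofs for Section~\ref{sec:edge}}
\begin{proof}[Proof of Proposition~\ref{prop:K}]
For $t=(\eta,s)\in\R^d\times\R$ let $\ell_t(\omega)=\eta\cdot(T(\rho\omega)+\iota)+\rho s$. To first order, the boundary of $E_{\theta_0+t}$ in direction $\omega$ is at $(\|x\|^2-\rho^2)/2=\ell_t(\omega)$. In our coordinates, Theorem~3.1 in~\cite{CL10} states that
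\[
Dt=\gamma\Big(-\eta+\int\ell_t(\omega)T(\rho\omega)\,d\nu,\ \int\ell_t\,d\nu\Big).
\]
Write $\ell_t=\bar\ell+\eta\cdot(T(\rho\omega)-\bar T)$, where $\bar\ell$ is the $\nu$-average of $\ell_t$. Then
\begin{equation}\label{eq:D}
Dt=\gamma\big((K-I)\eta+|\nu|\bar\ell\,\bar T,\ |\nu|\bar\ell\,\big).
\end{equation}
The map $t\mapsto(\eta,\bar\ell)$ has determinant $\rho$, which gives the formula for $\det D$ once we know that $K\le I$.

For $v\in\R^d$ let $\phi(\omega)=v\cdot(T(\rho\omega)-\bar T)$, and consider
\[
E^\eps=\big\{x:(\|x\|^2-\rho^2)/2\le\eps\phi(x/\|x\|)+c_\eps\big\},
\]
with $c_\eps$ chosen so that $P(E^\eps)=\gamma$. Since $\int\phi\,d\nu=0$, we have $c_\eps=o(\eps)$. The vector $\tau_\eps=\gamma^{-1}\int_{E^\eps}T\,dP$ equals $\eps Kv+o(\eps)$, and
\[
\iota\cdot\tau_\eps=\frac1\gamma\int(\one_{E^\eps}-\one_{E_{\theta_0}})\frac{\|x\|^2-\rho^2}2\,dP=\frac{\eps^2}2v'Kv+o(\eps^2).
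\]
By minimality and~\eqref{eq:F}, $0\le F(\tau_\eps)=\frac12\eps^2(v'Kv-\|Kv\|^2)+o(\eps^2)$. So $K^2\le K$, and the eigenvalues lie in $[0,1]$. Finally, (R1) and (R2) hold at $\theta_0$ by (B), and $\lambda(\theta_0)=\|K\|$.
\end{proof}

\begin{lemma}\label{lem:Pi}
Assume (B) and $\|K\|<1$, and put $x=\theta-\theta_0$. Then $\Pi$ is continuous at $\theta_0$. In case (ii),
\[
\Pi(\theta)=\det(I-K(r,\bar\nu_\theta))\Big(1-\frac\zeta2\big(|\nu_\theta^+|-|\nu_\theta^-|\big)\Big)+O\big(\|x\|^2\log^C(1/\|x\|)\big),
\]
where $\zeta=\E[G^*e^{-|\nu|G^*}]/\det(I-K)$, computed for $(\rho,\nu,\nu)$. In case (iii), $\Pi(\theta)$ equals a quadratic polynomial in $x$ up to $O(\|x\|^3\log^C(1/\|x\|))$.
\end{lemma}
\begin{proof}
Expectations refer to the intensities $(\nu,\nu)$. The window of $\mathcal X$ with intensities $(\nu^-,\nu^+)$ has likelihood ratio
\[
\mathcal R(\nu^-,\nu^+)=\prod_\pm\Big[\frac{|\nu|}{|\nu^\pm|}\,e^{-L^2(|\nu^\pm|-|\nu|)}\prod_i\frac{d\nu^\pm}{d\nu}(\omega_i)\Big],
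\]
where $i$ runs over the outer or inner points in the window, respectively. By \eqref{eq:gap} and Lemma~\ref{lem:loc},
\[
\Pi(\theta)=\E\big[\one_{\mathcal N_L}\mathcal R(\nu^-_\theta,\nu^+_\theta)e^{-|\nu^+_\theta|G_L^*(r)}\big]+O(e^{-cL}).
\]
Continuity follows by letting first $\theta\to\theta_0$ and then $L\to\infty$.

Near $\theta_0$, the first claim of Lemma~\ref{lem:loc} also holds for $(\bar\nu_\theta,\bar\nu_\theta)$, with the same proof. By Theorem~\ref{th:ballot},
\begin{equation}\label{eq:Phi}
\Pi(\theta)-\det(I-K(r,\bar\nu_\theta))=\E\big[\one_{\mathcal N_L}\Phi(x,G_L^*(r))\big]+O(e^{-cL}),
\end{equation}
where $\Phi(x,g)=\mathcal R(\nu^-_\theta,\nu^+_\theta)e^{-|\nu^+_\theta|g}-\mathcal R(\bar\nu_\theta,\bar\nu_\theta)e^{-|\bar\nu_\theta|g}$. Note that $\Phi(0,g)=0$. From now on let $L\le\log^2(1/\|x\|)$.

In case (ii), $d\bar\nu_\theta/d\nu=1+O(\|x\|)$. The ratio $d\nu_\theta^-/d\nu_\theta^+=e^{\alpha\cdot T(r\omega)}/b$ is $C^{1,1}$ in $\theta$ and equals one at $\theta_0$. Hence $d\nu_\theta^\pm/d\bar\nu_\theta=1\pm\chi(\omega)\cdot x+O(\|x\|^2)$ for a bounded function $\chi$. On $\mathcal N_L$ we have $G_L^*(r)=g+O_L(\|x\|)$, where $g=G_L^*(\rho)$. Therefore
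\[
\Phi(x,G_L^*(r))=e^{-|\nu|g}\Big(\sum_{\rm outer}\chi(\omega_i)-\sum_{\rm inner}\chi(\omega_i)-g\int\chi\,d\nu\Big)\cdot x+O_L(\|x\|^2).
\]
The reflection $u\mapsto-u$, which interchanges inner and outer points, preserves the law of $\mathcal X$, the event $\mathcal N_L$ and the value $g$. So the two sums cancel in expectation. Also $\int\chi\cdot x\,d\nu=\frac12(|\nu^+_\theta|-|\nu^-_\theta|)+O(\|x\|^2)$. Taking $L=\lfloor\log^2(1/\|x\|)\rfloor$ proves the claim for case (ii).

In case (iii) let $\sigma^*$ be the maximizer at radius $\rho$. On $\mathcal N_L$, the difference $G_L^*(r)-G_{\sigma^*}(r)$ is $O_L(\|x\|)$, and by Lemma~\ref{lem:iso} it is non-zero with probability $O_L(\|x\|)$. Since $\partial_g\Phi=O_L(\|x\|)$, replacing $G_L^*(r)$ by $G_{\sigma^*}(r)$ in \eqref{eq:Phi} costs $O_L(\|x\|^3)$. The new integrand has derivatives in $x$ up to order three that are $O_L(1)$. So the left side of \eqref{eq:Phi} is $q_L(x)+O_L(\|x\|^3)+O(e^{-cL})$ for a quadratic polynomial $q_L$. On the ball $\|x\|\le e^{-cL/3}$ we get $q_{L+1}-q_L=O_L(e^{-cL})$, so the coefficients of this difference are $O_L(e^{-cL/3})$. Thus $q_L$ converges exponentially fast. Choose $L$ as before, and note that $\det(I-K(r,\bar\nu_\theta))$ is $C^4$ in $\theta$.
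\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:edge}]
By Proposition~\ref{prop:K}, Theorem~\ref{th:main} applies at $\theta_0$. By Lemma~\ref{lem:cont}, and because $\rho$ is the only $\gamma$-quantile of $\|X_1\|$, we have $\widehat\theta_n\in\U$ whenever $n$ is large and the empirical measure lies in a suitable weak neighborhood of $P$. Hoeffding's inequality gives $\PP(\widehat\theta_n\notin\U)\le Ce^{-cn}$.

The vector $\alpha$ minimizes $\int_{\|z\|\le r}e^{\alpha\cdot T}f_\theta\,dz$. A further minimization over the last coordinate shows that
\[
J(\theta)=-\min_{\xi\in\R^{d+1}}\log\E e^{\xi\cdot\Psi(X_1,\theta)}.
\]
The function $\Psi$ is bounded, with mean $\Lambda(\theta)=O(\|x\|)$ and covariance matrix $\Omega+O(\|x\|)$, where $x=\theta-\theta_0$. Expanding the convex cumulant generating function yields
\[
J(\theta)=\tfrac12\Lambda(\theta)'\Omega^{-1}\Lambda(\theta)+O(\|x\|^3).
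\]
So $J_2(x)=\frac12(Dx)'\Omega^{-1}Dx$, and $J-J_2$ is $o(\|x\|^2)$ in case (i) and $O(\|x\|^3)$ in case (ii). We may assume that $J\ge c\|x\|^2$ on $\U$. By Theorem~\ref{th:ballot} and Proposition~\ref{prop:K}, $a(\theta_0)\Pi(\theta_0)=|\det D|/\sqrt{\det\Omega}$. Thus, for $\theta=\theta_0+t/\sqrt n\in\U$, the density of $\mathcal L_n$ at $t$ is
\begin{equation}\label{eq:local}
\varphi(t)\,e^{J_2(t)-nJ(\theta)}\,\frac{a(\theta)b(\theta)^{\delta_n}\Pi(\theta)}{a(\theta_0)\Pi(\theta_0)}\,(1+R_n(\theta))\le Ce^{-c\|t\|^2}.
\end{equation}
The region $\|t\|>\log n$ is therefore negligible to every polynomial order.

The density converges pointwise to $\varphi$, which proves (i). In case (ii), Lemma~\ref{lem:Pi} shows that it is $\varphi(t)(1+O((1+\|t\|^3)/\sqrt n))$ for $\|t\|\le\log n$, which proves (ii).

In case (iii), for $\|t\|\le\log n$, expand $J$ to degree four and $ab^{\delta_n}\Pi$ to degree two, and replace $R(\theta,\delta_n)$ by $R(\theta_0,\delta_n)$. By Lemma~\ref{lem:Pi} and the modulus of continuity of $R$, the relative error is $O(n^{-3/2}\log^Cn)$. The coefficient of $n^{-1/2}$ is $-J_3$ plus a linear form, and the coefficient of $n^{-1}$ is even. Since $\alpha$ is a minimizer, differentiating $p^\pm$ in $r$ gives
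\[
\partial_rJ=\gamma r\big(|\nu^+_\theta|-|\nu^-_\theta|\big).
\]
With Lemma~\ref{lem:Pi} this yields the formula for $Q_1$. Finally, $\varphi\,\partial J_2/\partial t_{d+1}=-\partial\varphi/\partial t_{d+1}$, which integrates to zero over $t_{d+1}$.
\end{proof}

For the corollaries, let $t=(\eta,s)$ have density $\varphi$, and write $Dt=(W,W_0)$. This vector has law $N(0,\Omega)$, and by~\eqref{eq:D},
\begin{equation}\label{eq:eta}
\bar\ell=\frac{W_0}{\gamma|\nu|},\qquad \eta=\gamma^{-1}(I-K)^{-1}(W_0\bar T-W).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The coefficient of $\delta$ in $Q_1$ is $t\cdot\nabla\log b(\theta_0)=W_0/(\gamma(1-\gamma))$. Because $\E(\|X_1\|^2\mid\|X_1\|\le\rho)=k$, we have $\iota\cdot\bar T=(\rho^2-k)/2>0$. So by~\eqref{eq:eta}, $\E(W_0\mid\eta)$ is a non-zero linear function of $\eta$. Moreover, $|\delta_{n+1}-\delta_n|\ge\min(\gamma,1-\gamma)$. The first corrections to the marginal law at sample sizes $n$ and $n+1$ therefore differ in $L^1$ by at least a fixed amount, and they cannot both tend to zero. This proves the first claim.

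The second claim holds because $Q_1$ is odd. If $f$ is even, then $\widehat\mu_n$ has a symmetric law. Averaging the expansions for a set and its reflection again removes $Q_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
The expected number is $\int_\U i_n=\E[\one_{\{\widehat\theta_n\in\U\}}/\Pi_n(\widehat\theta_n)]$. It tends to $1/\Pi(\theta_0)=1/\det(I-K)$, because $\Pi_n\to\Pi$ uniformly and $\Pi$ is bounded below and continuous at $\theta_0$.

Let $\widehat\tau$ be the average of $T$ over the minimizing subsample, and let $v_i=(\|X_i\|^2-\rho^2)/2$. On $\{\widehat\theta_n\in\U\}$, \eqref{eq:F} gives $\log\det\widehat\Sigma_n=2\iota\cdot\widehat\tau-\|\widehat\tau\|^2+O(\|\widehat\tau\|^3)$. Here
\[
2\iota\cdot\widehat\tau=\Big(\rho^2-k+\frac2h\sum_{v_i\le0}v_i\Big)+B_n,\qquad
B_n=\frac2h\sum_{X_i\in E_{\widehat\theta_n}\triangle E_{\theta_0}}|v_i|.
\]
The term in parentheses is bounded and has mean $\delta_n(\rho^2-k)/h$.

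The measures $n^{-1/2}\sum_i\delta_{(\sqrt nv_i,X_i/\|X_i\|)}$ converge vaguely in probability to $\gamma\,dv\,\nu(d\omega)$. Hence $n(B_n-\|\widehat\tau\|^2)$ converges in distribution to
\[
\int\ell_t^2\,d\nu-\|\eta\|^2=|\nu|\bar\ell^{\,2}-\eta'(I-K)\eta .
\]
By~\eqref{eq:eta}, this limit has mean $\gamma^{-1}((1-\gamma)/|\nu|-\Xi)$.

It remains to check uniform integrability on $\{\widehat\theta_n\in\U\}$. By~\eqref{eq:local}, the event $j-1\le\sqrt n\|\widehat\theta_n-\theta_0\|<j$ has probability at most $Ce^{-cj^2}$ there. On this event $\sqrt n\|\widehat\tau\|\le Cj$ and
\[
nB_n\le Cjn^{-1/2}\,\#\{i:|v_i|\le Cj/\sqrt n\},
\]
where the right side has $L^4$ norm $O(j^2)$. Summing over $j$ with the Cauchy--Schwarz inequality shows that $nB_n$ and $n\|\widehat\tau\|^2$ are bounded in $L^2$, and that the cubic remainder has mean $O(n^{-3/2})$.
\end{proof}

\end{document}
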